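# The rigidity shared by second-order probability and moment matching priors on one-sided truncated exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a one-sided truncated exponential family, the probability matching and moment matching conditions for the truncation parameter are transport equations along the same vector field. Each determines the prior only up to an arbitrary function of the expectation parameters. We ask whether this function can be chosen to gain a further order of accuracy, or to satisfy both criteria at once.

With one natural parameter, a second-order probability matching prior exists if and only if the model is a monotone transform of the shifted exponential distribution. A second-order moment matching prior exists if and only if the model is the shifted exponential distribution itself. In both cases the prior is unique and matches to every order. With two or more natural parameters, neither type of prior exists, even on a small open set of parameters. Moreover, in no dimension can one prior satisfy both first-order conditions. The last two statements use a nondegeneracy condition that holds for all real analytic sufficient statistics. No assumption is made on the upper tail of the model.

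**Keywords:** Bayesian statistics, truncated exponential family, probability matching prior, moment matching prior, characterization of distributions

**MSC Classification:** Primary 62F15; Secondary 62E10, 62B11

## 1 Introduction

A noninformative prior is often judged by how closely its inferences reproduce frequentist ones. A probability matching prior makes posterior quantiles into approximate confidence limits (Welch and Peers, 1963; Datta and Mukerjee, 2004). A moment matching prior makes the posterior mean agree with the maximum likelihood estimator to a higher order than usual (Ghosh and Liu, 2011).

For regular models, the limits of probability matching have been studied in detail. With nuisance parameters, the first-order condition leaves a free function (Tibshirani, 1989). Mukerjee and Dey (1993) and Mukerjee and Ghosh (1997) give a second-order condition that can determine it; see also DiCiccio, Kuffner and Young (2012). Right-invariant priors match exactly in group models (Severini, Mukerjee and Ghosh, 2002). In the opposite direction, Lindley (1958) shows that a one-parameter fiducial distribution is a posterior only for transformed location models. Among exponential families, this leaves the normal and gamma families.

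For models whose support depends on a parameter, Ghosal (1999) derives the first-order probability matching condition and Hashimoto (2019) derives the first-order moment matching condition. Yoshioka and Tanaka (2025) extend both to $d$ regular parameters. On a one-sided truncated exponential family (oTEF), they express both conditions by the Lie derivative along one vector field $\chi$. In the notation of Section 2, the local solutions are
$$
\pi=f(\eta)\,c\det g\quad\text{(probability matching)},\qquad
\pi=f(\eta)\,c^{2}\sqrt{\det g}\quad\text{(moment matching)},
$$
where the expectation parameter $\eta$ labels the streamlines of $\chi$. Thus each prior is determined along a streamline, but the weight $f$ given to the streamlines is arbitrary. To our knowledge, the general theory for truncation parameters stops at this order.

The present paper determines what can be gained by choosing $f$. We derive the second-order conditions and classify the models on which they can be solved (Theorem 4). Only the exponential distribution and, for probability matching, its monotone transforms survive. That these models admit exact probability matching is classical. The new part is the converse, which is a counterpart of Lindley's theorem for a truncation parameter with any number of nuisance parameters. We also show that the two first-order conditions have no common solution, although they share a vector field (Theorem 5).

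The second-order condition is an overdetermined differential equation for $f$. Its coefficients are integrals over an arbitrary upper tail. They become tractable when the natural parameter is large, but the natural parameter space may be bounded. Our main tool, Lemma 6, removes this obstacle by elimination theory. It shows that a polynomial identity among the moments of the model survives, with a controlled error, when the tail is cut off and the natural parameter is sent to infinity.

Section 2 fixes the model and the definitions. Sections 3 and 4 give the second-order conditions for the two types of priors. Section 5 contains the classification, and Section 6 discusses its scope. Most proofs are in the appendices.

## 2 One-sided truncated exponential family

Let $\Theta\subset\mathbb R^d$, $d\ge1$, be open and connected, let $I=(I_1,I_2)$ be an open interval, and let $F_1,\dots,F_d,M\in C^\infty(I)$. An oTEF (Bar-Lev, 1984) has the densities
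$$
p(x;\theta,\gamma)=q(x;\theta)e^{-\psi(\theta,\gamma)}\mathbf 1_{[\gamma,I_2)}(x),\qquad
q(x;\theta)=\exp\{\theta^iF_i(x)+M(x)\},
$$
for $(\theta,\gamma)\in\Theta\times I$. Repeated upper and lower indices are summed from $1$ to $d$. We write $\partial_i=\partial/\partial\theta^i$ and $l(x)=\log q(x;\theta)$. The model is assumed identifiable, so that $g=(g_{ij})=(\partial_i\partial_j\psi)$ is positive definite. Its inverse is $(g^{ij})$. Put
$$
\eta_i=\partial_i\psi=\mathrm E[F_i],\qquad c=-\partial_\gamma\psi=p(\gamma;\theta,\gamma),\qquad u_i=\partial_i\log c=F_i(\gamma)-\eta_i .
$$
Yoshioka and Tanaka (2025) write $g_\theta$ and $g_{\gamma\gamma}$ for our $g$ and $c^2$.

The pair $(\eta,\gamma)$ is a global coordinate system, whose range we denote by $H$. Its coordinate vector fields are
$$
\partial^i=g^{ij}\partial_j,\qquad \chi=\partial_\gamma+c\,u_ig^{ij}\partial_j .
$$
On functions, the Lie derivative along $\chi$ is $\chi$ itself. We also use $\xi=\chi/c$.

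Denote higher $\theta$-derivatives of $\psi$ by subscripts, and let
$$
\begin{gathered}
T_i=g^{jk}\psi_{ijk},\qquad \kappa=g^{ij}u_iu_j,\qquad \rho_3=g^{ii'}g^{jj'}g^{kk'}\psi_{ijk}\psi_{i'j'k'},\\
\rho_4=g^{ij}g^{km}\psi_{ijkm},\qquad \tau=\tfrac18\rho_4-\tfrac16\rho_3 .
\end{gathered}
$$
Direct differentiation, using $\partial_\gamma g_{ij}=c(g_{ij}-u_iu_j)$, gives
$$
\begin{gathered}
\partial^jg_{ij}=\partial_i\log\det g=T_i,\qquad \partial^iT_i=\rho_4-\rho_3,\\
\xi\log c=\frac{l'(\gamma)}c+1+\kappa,\qquad \xi\log\det g=d-\kappa+g^{ij}u_iT_j .
\end{gathered}\tag{1}
$$

For an i.i.d. sample $X_1,\dots,X_n$, let $\bar F=n^{-1}\sum_kF(X_k)$ and $Y=\min_kX_k$. When $(\bar F,Y)\in H$, it is the MLE of $(\eta,\gamma)$. It lies within any fixed distance of the true value except with exponentially small probability, uniformly on compact sets of parameters. Estimators may be defined arbitrarily on samples for which they do not exist.

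A *prior* is a positive smooth function $\pi$ on $\Theta\times I$ that depends on neither $n$ nor the data. It may be improper. We assume that near each point of $H$ there is an $n_0\ge0$ for which
$$
(\eta,y)\longmapsto\int_{I_1}^{y}\!\int_\Theta(1+|\gamma|)\,\pi(\theta,\gamma)\,e^{n_0\{\theta^i\eta_i-\psi(\theta,\gamma)\}}\,d\theta\,d\gamma\quad\text{is bounded.}\tag{2}
$$
The factor $1+|\gamma|$ is required only when posterior means are considered.

Fix one level $\alpha\in(0,1)$. Let $\hat\gamma_\alpha$ be the posterior $\alpha$-quantile of $\gamma$, and put $C_n(\theta,\gamma)=P^n_{\theta,\gamma}(\gamma\le\hat\gamma_\alpha)$. Let $\hat\gamma_\pi$ be the posterior mean. The bias-adjusted MLE is $\hat\gamma^*=Y-1/(n\hat c)$, where $\hat c$ is the value of $c$ at the MLE.

**Definition.** Let $O\subset\Theta\times I$ be open and nonempty. A prior is *$k$th-order probability matching on $O$* if $C_n=\alpha+o(n^{-k})$ at each point of $O$. It is *$k$th-order moment matching on $O$* if $\hat\gamma_\pi-\hat\gamma^*=o_p(n^{-k-1})$ at each point of $O$.

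Some results use the following condition, which holds whenever $F$ is real analytic.

**(U)** A polynomial of degree at most two in $F_1,\dots,F_d$ that vanishes on a nonempty open subinterval of $I$ vanishes on $I$.

**Example 1 (Transformed exponential distributions).** We call an oTEF with $d=1$ *transformed exponential* if, after possibly replacing $(F,\theta)$ by $(-F,-\theta)$,
$$
F'>0,\qquad \lim_{x\uparrow I_2}F(x)=\infty,\qquad e^{M}\propto F'e^{-\theta_0F}
$$
for some $\theta_0\in\mathbb R$. Then $F(X)-F(\gamma)$ is exponential with mean $\delta=1/(\theta_0-\theta)=\eta-F(\gamma)$. An affine $F$ gives the shifted exponential distribution, and $F=\log x$ gives the Pareto distribution. We have
$$
c=F'(\gamma)/\delta,\quad g=\delta^2,\quad u_1=-\delta,\quad T_1=2\delta,\quad \kappa=1,\quad\rho_3=4,\quad\rho_4=6 .
$$

**Example 2 (Truncated normal distributions).** If the variance is one and the mean is $\theta$, then $d=1$, $F(x)=x$ and $M(x)=-x^2/2$. If the variance is also unknown, then $d=2$, $F(x)=(x,x^2)$ and $M=0$. Both models satisfy (U).

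## 3 Second-order probability matching priors

Both types of conditions come from one expansion. Let $\phi=\theta^i\eta_i-\psi$, regarded as a function on $H$. It satisfies $\xi\phi=1$. For a bounded smooth function $h$ on $\Theta\times I$, put
$$
Z_n[h](\eta,y)=\int_{I_1}^{y}\!\int_\Theta h(\theta,\gamma)\pi(\theta,\gamma)\,e^{n\{\theta^i\eta_i-\psi(\theta,\gamma)\}}\,d\theta\,d\gamma .
$$

**Lemma 1.** *Let $a=\pi/(c\sqrt{\det g})$. There are constants $A_n>0$, depending only on $n$ and $d$, such that*
$$
Z_n[h]=A_ne^{n\phi}\Big[ha+\frac1n\Big\{\frac1{2c}g^{ij}\partial_i\partial_j(cha)+\tau ha-\xi(ha)\Big\}+\cdots\Big].
$$
*The expansion continues to every order in $1/n$, has smooth coefficients, and is uniform on compact subsets of $H$.*

Appendix A contains the proof. The second-order conditions involve an expression of the form
$$
R=\frac12g_{ij}\frac{\partial^i\partial^jf}{f}+S_i\frac{\partial^if}{f}+S_0 .\tag{3}
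$$
Let $R_{\rm PM}$ denote (3) with
$$
f=\frac{\pi}{c\det g},\qquad S_i=u_i+T_i,\qquad S_0=\kappa+\frac12(\rho_4-\rho_3).\tag{4}
$$

**Theorem 2.** *Let $f$ be as in (4). For $h\in C_c^\infty(\Theta\times I)$,*
$$
\int(C_n-\alpha)\,h\pi\,d\theta d\gamma=-\frac{\alpha\log\alpha}{n}\int(\xi\log f)\,h\pi\,d\theta d\gamma+O(n^{-2}).
$$
*If $\chi f=0$ near the support of $h$, then*
$$
\int(C_n-\alpha)\,h\pi\,d\theta d\gamma=-\frac{\alpha\log\alpha}{n^2}\int(\xi R_{\rm PM})\,h\pi\,d\theta d\gamma+O(n^{-3}).
$$
*A first-order probability matching prior on $O$ satisfies $\chi f=0$ on $O$. A second-order one also satisfies $\chi R_{\rm PM}=0$ on $O$.*

Appendix B contains the proof. The equation $\chi f=0$ is the one that Yoshioka and Tanaka (2025) obtain by matching distribution functions.

**Example 1 (continued).** Let primes on $f$ denote derivatives in $\eta$. Then
$$
R_{\rm PM}=\frac{f''}{2f}\delta^2+\frac{f'}f\delta+2 .\tag{5}
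$$
Since $\delta$ varies along each streamline, $f$ must be constant. This gives $\pi\propto F'(\gamma)/(\theta_0-\theta)$, the right Haar prior for $F(X)$.

If $\Theta=(-\infty,\theta_0)$ and $F(I)=\mathbb R$, this prior is exact for $n\ge2$. Indeed, the posterior distribution function at the true $\gamma$ is the $(n-1)$th power of $(\bar F-F(Y))/(\bar F-F(\gamma))$, and this ratio has the $\mathrm{Beta}(n-1,1)$ distribution.

**Example 2 (continued).** Take variance one and $f=1$. Then $R_{\rm PM}$ is a function of $\gamma-\theta$, which increases along $\chi$. It tends to $\infty$ as $\gamma-\theta\to-\infty$ and to $2$ as $\gamma-\theta\to\infty$. Hence this choice of $f$ does not give second-order matching.

## 4 Second-order moment matching priors

Let $R_{\rm MM}$ denote (3) with
$$
f=\frac{\pi}{c^2\sqrt{\det g}},\qquad S_i=2u_i+\frac12T_i,\qquad S_0=\kappa+\tau-\frac{l'(\gamma)}{c}.\tag{6}
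$$

**Theorem 3.** *Let $f$ be as in (6). With the coefficients evaluated at the MLE,*
$$
\hat\gamma_\pi-\hat\gamma^*=\frac{\xi\log f}{n^2c}+O_p(n^{-3}).
$$
*If $\chi f=0$ near the true parameter, then*
$$
\hat\gamma_\pi-\hat\gamma^*=\frac{\xi R_{\rm MM}}{n^3c}+O_p(n^{-4}).
$$
*Hence a prior is first-order moment matching on $O$ if and only if $\chi f=0$ on $O$. It is second-order moment matching if and only if, in addition, $\chi R_{\rm MM}=0$ on $O$.*

Appendix C contains the proof. The first-order part is due to Hashimoto (2019) and Yoshioka and Tanaka (2025).

**Example 1 (continued).** With $\omega=F''(\gamma)/F'(\gamma)^2$, we have
$$
R_{\rm MM}=\frac{f''}{2f}\delta^2-\Big(\frac{f'}f+\omega\Big)\delta+\frac{25}{12}.\tag{7}
$$
For the Pareto distribution, $\omega=-1$. The condition requires both $f'=f$ and $f''=0$, so it has no positive solution.

For affine $F$, the condition forces $f$ to be constant, so $\pi\propto\theta_0-\theta$. On the full parameter space, the posterior density of $\gamma$ is then proportional to $(\bar X-\gamma)^{-n-2}$ on $\gamma\le Y$. Its mean is $Y-(\bar X-Y)/n$, which equals $\hat\gamma^*$ exactly.

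## 5 The rigidity shared by probability and moment matching priors

Our main result says that Example 1 accounts for all solutions.

**Theorem 4.**

*(i) Let $d\ge2$ and assume (U). On no nonempty open set is any prior second-order probability matching or second-order moment matching.*

*(ii) Let $d=1$. A prior is second-order probability matching on $\Theta\times I$ if and only if the family is transformed exponential and $\pi\propto F'(\gamma)/(\theta_0-\theta)$.*

*(iii) Let $d=1$. A prior is second-order moment matching on $\Theta\times I$ if and only if the family is transformed exponential with affine $F$ and $\pi\propto\theta_0-\theta$.*

*The priors in (ii) and (iii) are matching to every order. If $F$ and $M$ are real analytic, then (ii) and (iii) hold with $\Theta\times I$ replaced by any nonempty connected open subset, the form of $\pi$ being required on that subset.*

**Theorem 5.** *Let $d\ge1$ and assume (U). No prior is both first-order probability matching and first-order moment matching on the same nonempty open set.*

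We prove Theorem 4(i) here, from two lemmas. The remaining statements are proved in Appendices F and G.

We first eliminate $f$. Let $V=\operatorname{span}(1,F_i)$ and $V_2=\operatorname{span}(1,F_i,F_iF_j)$, as spaces of functions on $I$. Choose a basis $P_1,\dots,P_m$ of a complement of $V$ in $V_2$. For either (4) or (6), define
$$
W=\det\big(\chi^j\mathrm E[P_1],\dots,\chi^j\mathrm E[P_m],\ \chi^jS_1,\dots,\chi^jS_d,\ \chi^jS_0\big)_{j=1}^{m+d+1},
$$
where $j$ indexes the rows and $\chi^j$ is the $j$th iterate of $\chi$.

Each $g_{ij}=\mathrm E[F_iF_j]-\eta_i\eta_j$ is a linear combination of the $\mathrm E[P_k]$ plus a function of $\eta$. If $\chi f=0$, then $\chi$ also annihilates $\partial^if/f$ and $\partial^i\partial^jf/f$. The equations $\chi^jR=0$ then express the last column by the others. Therefore
$$
\text{second-order matching on }O\quad\Longrightarrow\quad W=0\text{ on }O.\tag{8}
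$$

Next we remove the tail. For a multi-index $\beta$, put
$$
r_\beta=\frac1{q(\gamma;\theta)}\int_\gamma^{I_2}F(x)^\beta q(x;\theta)\,dx .
$$
Then $r_0=1/c$, $\mathrm E[F^\beta]=r_\beta/r_0$, and, with $e_i$ the $i$th unit multi-index,
$$
\partial_ir_\beta=r_{\beta+e_i}-F_i(\gamma)r_\beta,\qquad
\partial_\gamma r_\beta=-F(\gamma)^\beta-\{\theta^iF_i'(\gamma)+M'(\gamma)\}r_\beta .\tag{9}
$$
A *moment polynomial* on an open interval $J\subset I$ is a polynomial in $\theta$ and finitely many $r_\beta$, whose coefficients are smooth functions of $\gamma\in J$. By (9), $W$ becomes a moment polynomial after multiplication by suitable powers of $r_0$ and $\det g$.

The *family cut at $\gamma_1\in I$* is the oTEF obtained by replacing $I_2$ with $\gamma_1$. It is defined for all $\theta\in\mathbb R^d$. It also satisfies (9), so $W$ is given by the same formula in its $r_\beta$.

**Lemma 6.** *Let $\Phi$ be a moment polynomial of degree at most $D$ in the $r_\beta$. Suppose that it vanishes on a nonempty open set $\Theta_0\times J$ in the original family. Then there are $\gamma_0<\gamma_1$ in $J$ and a dense cone $\Gamma\subset\mathbb R^d$ with the following property.*

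*Let $v\in\Gamma$, $s=v^iF_i$, $\gamma\in[\gamma_0,\gamma_1)$ and $s(\gamma)>s(\gamma_1)$. Put $\zeta(\gamma)=\max_{[\gamma,\gamma_1]}s-s(\gamma)$. Then, in the family cut at $\gamma_1$,*
$$
\limsup_{\lambda\to\infty}\frac1\lambda\log|\Phi(\lambda v,\gamma)|\le D\zeta(\gamma)-\{s(\gamma)-s(\gamma_1)\}.
$$

The next lemma gives a bound in the opposite direction. It uses the function
$$
K(x)=g^{ij}\{F_i(x)-\eta_i\}\{F_j(x)-\eta_j\},
$$
which belongs to $V_2$ and satisfies $K(\gamma)=\kappa$.

**Lemma 7.** *Consider an oTEF that satisfies (U), with $F$ bounded on $[\gamma_0,I_2)$ and $\Theta=\mathbb R^d$. Let $s=v^iF_i$ satisfy $s'>0$ on an interval $(\gamma_0,x_0)$, and put $\zeta(\gamma)=\sup_{[\gamma,I_2)}s-s(\gamma)$. Suppose that, at the parameter $(\lambda v,\gamma_0)$ and as $\lambda\to\infty$, the matrix $g^{-1}$ grows at most polynomially and $\lambda^{-p}K\to K_\infty\notin V$ for some $p\ge0$. Then, for both (4) and (6) and all $\gamma$ in a dense subset of $(\gamma_0,x_0)$,*
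$$
\limsup_{\lambda\to\infty}\frac1\lambda\log|W(\lambda v,\gamma)|\ge-m\zeta(\gamma).
$$
*Moreover, at every $\gamma\in(\gamma_0,x_0)$, $c$ is exponentially small and $g^{-1}$ grows at most polynomially.*

Lemmas 6 and 7 are proved in Appendices D and E. We will use the classical fact that smooth functions whose Wronskian vanishes on an interval are linearly dependent on some subinterval.

*Proof of Theorem 4(i).* Suppose that a prior is second-order matching, of either type, on an open set $\Theta_0\times J$. By (U), we may shrink $J$ so that $\det(F',\dots,F^{(d)})\ne0$ on $J$. By (8), Lemma 6 applies to a moment polynomial $\Phi=r_0^{k}(\det g)^{k'}W$ with $k,k'\ge0$. From now on we work in the family cut at $\gamma_1$.

Since $d\ge2$, the vectors $F'(\gamma_1)$ and $F''(\gamma_1)$ are linearly independent. Choose $v_0$ with $v_0\cdot F'(\gamma_1)=0$ and $v_0\cdot F''(\gamma_1)<0$. Increase $\gamma_0$ so that $v_0\cdot F''<0$ on $[\gamma_0,\gamma_1]$. A suitable small perturbation $v\in\Gamma$ of $v_0$ then satisfies
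$$
s''<0\ \text{ on }[\gamma_0,\gamma_1],\qquad s'(\gamma_0)>0>s'(\gamma_1).
$$
Let $x_0\in(\gamma_0,\gamma_1)$ be the maximizer of $s$ on this interval.

We check the hypotheses of Lemma 7. They are unaffected by an invertible affine change of $F$, so we may assume that
$$
F_i(x)=(x-x_0)^i+O(|x-x_0|^{d+1}),\qquad i=1,\dots,d .
$$
At $(\lambda v,\gamma_0)$, Laplace's method gives $\eta\to0$ and $\lambda^{(i+j)/2}g_{ij}\to\operatorname{Cov}(\Xi^i,\Xi^j)$, where $\Xi\sim N(0,-1/s''(x_0))$. The limit matrix is positive definite. Hence $g^{-1}=O(\lambda^d)$, and $\lambda^{-d}K$ converges to a positive multiple of $F_d^2$. A nonzero element of $V$ vanishes at $x_0$ to order at most $d$, whereas $F_d^2$ vanishes to order $2d$. Thus $F_d^2\notin V$.

By the last statement of Lemma 7, the factor $r_0^k(\det g)^{k'}$ is bounded below by a negative power of $\lambda$. The two lemmas therefore give
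$$
s(\gamma)-s(\gamma_1)\le(D+m)\{s(x_0)-s(\gamma)\}
$$
along a sequence $\gamma\uparrow x_0$. The left side tends to a positive number and the right side tends to zero, a contradiction. ∎

**Example 2 (continued).** Part (i) applies when the variance is unknown, and the analytic form of (ii) and (iii) applies when it is known. In either model, for every prior and every level $\alpha$, the sequence $n^2(C_n-\alpha)$ fails to tend to zero on a dense set of parameters. Likewise, $n^3(\hat\gamma_\pi-\hat\gamma^*)$ fails to tend to zero in probability on a dense set. Part (i) gives the same conclusions for the truncated gamma, beta and lognormal families with both regular parameters unknown.

## 6 Concluding remarks

The vector field $\chi$ governs both matching criteria at the second order as well as the first. The first-order equations are always locally solvable. The second-order equations single out the exponential distribution, and a prior that satisfies them matches to all orders. The proofs work along any infinite sequence of sample sizes. They therefore also exclude, outside Example 1, a prior that matches exactly for infinitely many $n$.

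Condition (U) is assumed only in Theorem 4(i) and Theorem 5, and we do not know whether it can be dropped from Theorem 4(i). The results concern priors that depend on neither the sample size nor the data. Lemma 6 uses the polynomial dependence of $l'$ on $\theta$, so truncated families that are not exponential would need a different argument.

## Appendix A Proof of Lemma 1

Let $(\eta,y)$ range over a compact subset of $H$. The function $\theta^i\eta_i-\psi(\theta,\gamma)$ is strictly increasing in $\gamma$. It is strictly concave in $\theta$ on the convex hull of $\Theta$. Hence, on $\gamma\le y$ and outside a fixed small neighbourhood of its maximizer, it is at most $\phi(\eta,y)-\varepsilon$ for some $\varepsilon>0$. By (2), that region contributes $O(e^{n(\phi-\varepsilon)})$.

Inside the neighbourhood, we apply Laplace's method in $\theta$ for each $\gamma$ (see Shun and McCullagh, 1995). With $w=h\pi$, the inner integral is
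$$
\frac{nA_ne^{n\phi}}{\sqrt{\det g}}\Big[w+\frac1n\Big\{\frac12g^{ij}\partial_i\partial_jw-\frac12g^{ij}T_i\partial_jw+\Big(\frac{g^{ij}T_iT_j}8+\frac{\rho_3}{12}-\frac{\rho_4}8\Big)w\Big\}+\cdots\Big],
$$
evaluated at $(\eta,\gamma)$. Write $w=v\sqrt{\det g}$, so that $v=cha$. By (1), the expression becomes
$$
nA_ne^{n\phi}\Big[v+\frac1n\Big\{\frac12g^{ij}\partial_i\partial_jv+\tau v\Big\}+\cdots\Big].
$$
Since $\chi\phi=c$, repeated integration by parts in $\gamma$, with $\eta$ fixed, gives
$$
\int^ye^{n\phi}v\,d\gamma\sim\frac{e^{n\phi}}n\sum_{k\ge0}\Big(-\frac\xi n\Big)^k\frac vc\tag{10}
$$
for any smooth $v$. Applying (10) term by term proves the lemma. ∎

## Appendix B Proof of Theorem 2

We use an averaged form of the shrinkage argument (Datta and Mukerjee, 2004, Section 1.2), in the spirit of the very weak expansions of Woodroofe (1986). Integrals without a displayed measure are taken with respect to $d\theta\,d\gamma$.

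### B.1 Expansion of the averaged coverage

Put $h_n=Z_n[h]/Z_n[1]$. Lemma 1 gives $h_n=h+n^{-1}Lh+n^{-2}L_2h+O(n^{-3})$, where $L_2h$ is smooth and
$$
Lh=\tfrac12g^{ij}\partial_i\partial_jh+g^{ij}\{\partial_i\log(ca)\}\partial_jh-\xi h .
$$
Let $\mathcal K\subset H$ be a compact neighbourhood of the support of $h$. Let $\mu_n$ be the image of $\prod_ke^{M(x_k)}dx_k$ under $(\bar F,Y)$, and let $\sigma_n$ be the restriction of $Z_n[1]\mu_n$ to $\mathcal K$.

The posterior quantile satisfies $Z_n[1](\eta,\hat\gamma_\alpha)=\alpha Z_n[1](\eta,y)$. For parameters in the support of $h$, the event $(\bar F,Y)\notin\mathcal K$ has exponentially small probability. Fubini's theorem therefore gives, up to exponentially small errors,
$$
\int h\pi=\int h_n(\eta,y)\,d\sigma_n,\qquad
\int C_nh\pi=\alpha\int h_n(\eta,\hat\gamma_\alpha)\,d\sigma_n .\tag{11}
$$

The total mass of $\sigma_n$ is bounded. To see this, take a nonnegative $k\in C_c^\infty$ equal to one on $\mathcal K$. Then $\int k_n\,d\sigma_n\le\int k\pi$, and $k_n\to1$ uniformly on $\mathcal K$.

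Now let $k$ be smooth and supported in the support of $h$. The first identity in (11), applied to $k-Lk/n$, gives
$$
\int k\,d\sigma_n=\int(k-Lk/n)\pi+O(n^{-2}).\tag{12}
$$

Put $z=\log\alpha$. Lemma 1 and the monotonicity of $Z_n[1]$ in $y$ give $y-\hat\gamma_\alpha=O(1/n)$ uniformly on $\mathcal K$. Along a streamline, we may use $\phi$ as the coordinate, and then $\xi=d/d\phi$. Taking logarithms in the equation for $\hat\gamma_\alpha$, we get
$$
\phi(\eta,\hat\gamma_\alpha)-\phi(\eta,y)=\frac zn-\frac{z\,\xi\log a}{n^2}+O(n^{-3}).
$$
Taylor's formula for $h$ and $Lh$, together with (11) and (12), yields
$$
\begin{aligned}
\int(C_n-\alpha)h\pi={}&\frac{\alpha z}n\int(\xi h)\pi\\
&+\frac{\alpha z}{n^2}\int\Big\{\xi Lh+\frac z2\xi^2h-L\xi h-(\xi\log a)\xi h\Big\}\pi+O(n^{-3}).
\end{aligned}\tag{13}
$$
Since $\pi\,d\theta d\gamma=fc\,d\eta d\gamma$, we have $\int(\xi h)\pi=-\int(\xi\log f)h\pi$. This proves the first formula.

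Suppose that $\chi f=0$ near the support of $h$. Then the first two terms in braces in (13) integrate to zero. Put $w=fc$ and $k=\xi h$. By (1),
$$
Lk=\tfrac12g_{ij}\partial^i\partial^jk+w^{-1}\partial^j(wg_{ij})\,\partial^ik-\xi k .
$$
Integration by parts in $(\eta,\gamma)$ gives
$$
\int(Lk)\pi=-\int\frac{\partial^i\partial^j(wg_{ij})}{2w}\,k\pi .
$$
We have $\partial^j(wg_{ij})=w(g_{ij}\partial^j\log f+u_i+T_i)$ and $\partial^iu_i=-d$. Hence
$$
\frac{\partial^i\partial^j(wg_{ij})}{2w}=R_{\rm PM}+\frac12(g^{ij}u_iT_j-\kappa-d)=R_{\rm PM}+\xi\log a-d,
$$
where the last step uses $a=f\sqrt{\det g}$ and (1). Thus the second integral on the right of (13) equals
$$
\int(R_{\rm PM}-d)(\xi h)\pi=-\int(\xi R_{\rm PM})h\pi .
$$
This proves the second formula.

### B.2 From pointwise matching to the differential equations

Suppose that $n^k(C_n-\alpha)\to0$ pointwise on $O$, where $k\in\{1,2\}$. The law of the sample is continuous in $(\theta,\gamma)$ in total variation. Hence $C_n$ is continuous at $(\theta,\gamma)$ unless $\{\hat\gamma_\alpha=\gamma\}\subset I^n$ has positive Lebesgue measure. Over all $n$, this excludes only countably many values of $\gamma$. The remaining parameters form a $G_\delta$ set of full measure.

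By Baire's theorem on this set, every nonempty open subset of $O$ contains a ball on which the functions $n^k(C_n-\alpha)$ are uniformly bounded almost everywhere. For $h$ supported in such a ball, dominated convergence gives $\int(C_n-\alpha)h\pi=o(n^{-k})$.

The first formula now gives $\chi f=0$ on a dense subset of $O$, and so on $O$. If $k=2$, the second formula gives $\chi R_{\rm PM}=0$ in the same way. ∎

## Appendix C Proof of Theorem 3

By Fubini's theorem,
$$
\hat\gamma_\pi=Y-\frac{1}{Z_n[1](\bar F,Y)}\int_{I_1}^YZ_n[1](\bar F,\gamma)\,d\gamma .
$$
As in Appendix A, (2) shows that the range $\gamma\le Y-\varepsilon$ has an exponentially small effect. Let $\mathsf a=a+a_1/n+\cdots$ be the series in Lemma 1 for $h=1$. Then (10) gives, uniformly for $(\bar F,Y)$ in a compact subset of $H$,
$$
\hat\gamma_\pi-\hat\gamma^*=\frac1{n^2\mathsf a}\Big(\xi-\frac{\xi^2}n\Big)\frac{\mathsf a}c+O(n^{-4}).
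$$
Since $a/c=f$, the first formula follows.

If $\chi f=0$, the right side is $\xi(a_1/a)/(n^3c)+O(n^{-4})$. Using (1), $\partial_i\log c=u_i$ and $\partial_ju_i=-g_{ij}$, we find
$$
\frac{a_1}a=\frac{g^{ij}\partial_i\partial_j(fc^2)}{2fc^2}+\tau-\xi\log c=R_{\rm MM}-d-1 .
$$
This proves the second formula. The equivalences follow from the consistency of the MLE. ∎

## Appendix D Proof of Lemma 6

We use two standard results.

* If the projection of a complex algebraic set to $\mathbb C^d$ is Zariski dense, then it contains $\{P\ne0\}$ for some nonzero polynomial $P$ (the closure theorem; Cox, Little and O'Shea, 2015, Chapter 3).
* A real semialgebraic function on a half-line grows at most polynomially at infinity (Bochnak, Coste and Roy, 1998, Section 2.6).

Let $r$ be the vector of those $r_\beta$ that occur in $\Phi$. Regard $\Phi(\gamma,\theta,r)$ as a polynomial in independent complex variables $(\theta,r)$. Let $\Phi_j$ be its $j$th total derivative in $\gamma$, computed by the second equation in (9). Each $\Phi_j$ is a polynomial in the same variables.

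First, we find a differential equation for $\Phi$. For integers $k,p\ge1$, consider the equation
$$
\Phi_k(\gamma,\cdot)=\sum_{j=0}^{k-1}B_j\,\Phi_j(\gamma,\cdot)\tag{14}
$$
for polynomials $B_j(\theta,r)$ of degree at most $p$. This is a finite linear system whose entries are smooth in $\gamma$. The ranks of its matrix and of its augmented matrix are locally constant on a dense open subset of $J$. By Baire's theorem, some $\gamma_1$ belongs to these subsets for all $k$ and $p$.

By Hilbert's basis theorem, (14) is solvable at $\gamma_1$ for some $k$ and $p$. Since both ranks are constant near $\gamma_1$, it is solvable on an interval $[\gamma_0,\gamma_1]$, with coefficients continuous in $\gamma$.

Second, we choose terminal values of polynomial size. Consider the complex algebraic set
$$
\mathcal V=\{(\theta,w):\Phi_j(\gamma_1,\theta,w)=0\ \text{ for }0\le j<k\}.
$$
For $\theta\in\Theta_0$, it contains $(\theta,r(\theta,\gamma_1))$, with $r$ taken from the original family. A nonempty open subset of $\mathbb R^d$ is Zariski dense in $\mathbb C^d$. Thus the projection of $\mathcal V$ contains $\{P\ne0\}$ for a nonzero polynomial $P$.

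Let $\Gamma$ be the set of real $v$ at which the homogeneous part of $P$ of highest degree does not vanish. This is a dense cone. For $v\in\Gamma$ and all large $\lambda$, the fibre of $\mathcal V$ over $\lambda v$ is nonempty. The least norm of a point in this fibre is a semialgebraic function of $\lambda$, by the Tarski–Seidenberg theorem. Hence we can choose $(\lambda v,w_\lambda)\in\mathcal V$ with $|w_\lambda|=O(\lambda^C)$ for some $C$.

Finally, we solve backwards from $\gamma_1$. Let $r^{\rm cut}(\gamma)$ be the value of $r$ at $(\lambda v,\gamma)$ in the family cut at $\gamma_1$, and put
$$
\tilde r(\gamma)=r^{\rm cut}(\gamma)+\frac{q(\gamma_1;\lambda v)}{q(\gamma;\lambda v)}\,w_\lambda .
$$
This solves the second equation in (9), with $\tilde r(\gamma_1)=w_\lambda$. By (14), the function $\gamma\mapsto\Phi(\gamma,\lambda v,\tilde r(\gamma))$ solves a homogeneous linear differential equation of order $k$. Its derivatives of orders $0,\dots,k-1$ vanish at $\gamma_1$, so it vanishes on $[\gamma_0,\gamma_1]$.

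For $\gamma$ as in the lemma,
$$
|r^{\rm cut}|=O(e^{\lambda\zeta(\gamma)}),\qquad
|\tilde r-r^{\rm cut}|=O\big(\lambda^Ce^{-\lambda\{s(\gamma)-s(\gamma_1)\}}\big)=o(1).
$$
As a polynomial in $r$, $\Phi$ has degree at most $D$ and coefficients that grow polynomially in $\lambda$. Therefore
$$
|\Phi(\gamma,\lambda v,r^{\rm cut})|=|\Phi(\gamma,\lambda v,r^{\rm cut})-\Phi(\gamma,\lambda v,\tilde r)|
=O\big(\lambda^{C'}e^{\lambda D\zeta(\gamma)}\,|\tilde r-r^{\rm cut}|\big)
$$
for some $C'$. This proves the lemma. ∎

## Appendix E Proof of Lemma 7

Throughout, $\theta=\lambda v$ and $\gamma\in(\gamma_0,x_0)$. The constant $C$ may change from line to line.

Since $\lambda^{-1}\psi\to\sup_{[\gamma,I_2)}s$, we have $\lambda^{-1}\log c\to-\zeta(\gamma)<0$. The interval $[\gamma_0,\gamma]$ has exponentially small probability under $P_{\lambda v,\gamma_0}$. Thus the moments of $F$ at $(\lambda v,\gamma)$ are bounded, and they differ from those at $(\lambda v,\gamma_0)$ by exponentially small amounts. It follows that $g^{-1}=O(\lambda^C)$ and $\lambda^{-p}K\to K_\infty$ at every such $\gamma$. In particular, the last statement of the lemma holds.

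### E.1 Reduction to a Wronskian

Let $\Pi$ be the orthogonal projection onto $V$ in $L^2(P_{\theta,\gamma})$. For a polynomial $G$ in $F$, the definition of $\chi$ and (1) give
$$
\chi\mathrm E[G]=-c\,(G-\Pi G)(\gamma),\qquad \chi\theta^i=cg^{ij}u_j,\qquad \chi c=c\,l'(\gamma)+c^2(1+\kappa).\tag{15}
$$
Let $\mathcal B$ be the class of polynomials in $\theta$, the moments of $F$ and the $g^{ij}$, with coefficients smooth in $\gamma$. Each member of $\mathcal B$ is $O(\lambda^C)$. For $b\in\mathcal B$, let $b(x)$ be the function obtained by replacing $\gamma$ with $x$ in the coefficients only. Put $\tilde c(x)=q(x;\theta)e^{-\psi(\theta,\gamma)}$, so that $\tilde c(\gamma)=c$.

By (15), for each integer $k$,
$$
\chi(c^kb)-(\tilde c^{\,k}b)'(\gamma)\in c^{k+1}\mathcal B .
$$
Induction gives $\chi^j(c^kb)=(\tilde c^{\,k}b)^{(j)}(\gamma)+O(\lambda^Cc^{k+1})$.

Put $Q_k=P_k-\Pi P_k$. Let $\iota=1$ for (4) and $\iota=2$ for (6). For $j\ge1$, the entries of $W$ are
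$$
\begin{aligned}
\chi^j\mathrm E[P_k]&=-(\tilde cQ_k)^{(j-1)}(\gamma)+O(\lambda^Cc^2),\\
\chi^jS_i&=\iota F_i^{(j)}(\gamma)+O(\lambda^Cc)\qquad(1\le i\le d),\\
\chi^jS_0&=\begin{cases}K^{(j)}(\gamma)+O(\lambda^Cc)&\text{for (4)},\\[2pt]
\{(l'^2-l'')/\tilde c\}^{(j-1)}(\gamma)+O(\lambda^C)&\text{for (6)}.\end{cases}
\end{aligned}
$$
Write $\operatorname{Wr}$ for the Wronskian in $x$, and let $Q$ and $F'$ denote the tuples $(Q_k)$ and $(F_i')$. Then
$$
W=\begin{cases}
\pm\operatorname{Wr}(F',K',\tilde cQ)(\gamma)+O(\lambda^Cc^{m+1})&\text{for (4)},\\[2pt]
\pm2^d\operatorname{Wr}\big((l'^2-l'')/\tilde c,\ F',\ \tilde cQ\big)(\gamma)+O(\lambda^Cc^{m})&\text{for (6)}.
\end{cases}\tag{16}
$$

### E.2 A lower bound for the Wronskian

Fix an inner product on $V_2$ for which the $P_k$ are orthonormal and orthogonal to $V$. The Gram matrix of $Q$ is then at least the identity. Hence replacing $Q$ by its Gram–Schmidt orthonormalization $\tilde Q$ does not increase the absolute values of the Wronskians in (16).

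Choose a sequence $\lambda\to\infty$ along which $\tilde Q$, computed at $(\lambda v,\gamma_0)$, converges to an orthonormal tuple $Q_\infty$. At any $\gamma\in(\gamma_0,x_0)$, the tuple $Q$ is polynomially bounded and exponentially close to its value at $\gamma_0$. Thus $\tilde Q$ has the same limit there.

By (U), each of the tuples $Q_\infty$, $F'$ and $(F',K_\infty')$ is linearly independent on every subinterval. For the last one we use $K_\infty\notin V$. Their Wronskians are therefore all nonzero on a dense open subset of $(\gamma_0,x_0)$. Fix $\gamma$ in this subset. Note also that $\lambda^{-2}(l'^2-l'')\to s'^2>0$.

It remains to use the following estimate. Let $U_-,U_0,U_+$ be tuples of lengths $m_-,m_0,m_+$, possibly empty. Suppose that they converge in $C^\infty$ near $\gamma$ to tuples whose Wronskians are nonzero at $\gamma$. Then
$$
\big|\operatorname{Wr}(\tilde c^{-1}U_-,U_0,\tilde cU_+)(\gamma)\big|\asymp c^{\,m_+-m_-}\lambda^{m_-m_0+m_-m_++m_0m_+}.\tag{17}
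$$

To prove (17), recall two identities for a $k$-tuple $U$ with nonzero Wronskian:
$$
\operatorname{Wr}(wU)=w^k\operatorname{Wr}(U),\qquad
\operatorname{Wr}(U,\hat U)=\operatorname{Wr}(U)\operatorname{Wr}(\mathcal D\hat U).
$$
Here $\mathcal D$ is the monic differential operator of order $k$ that annihilates $U$; the first identity holds for any tuple. Use the first identity to remove the power of $\tilde c$ from the first group, and the second to split that group off. The coefficients of $\mathcal D$ converge in $C^\infty$. Since $\tilde c'/\tilde c=\lambda s'+M'$, we have, for $j=1,2$ and any tuple $\hat U$ bounded in $C^\infty$,
$$
\mathcal D(\tilde c^{\,j}\hat U)=\tilde c^{\,j}\lambda^k\{(js')^k\hat U+O(1/\lambda)\}\quad\text{in }C^\infty .
$$
As $s'(\gamma)\ne0$, the remaining groups satisfy the same hypothesis after division by $\lambda^k$. Repeating the step proves (17).

By (17), along the chosen sequence the main terms in (16) are at least positive multiples of $c^m$ and $c^{m-1}$ in absolute value, respectively. They dominate the error terms, because $c$ is exponentially small. Since $\lambda^{-1}\log c\to-\zeta(\gamma)$, the lemma follows. ∎

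## Appendix F Proof of Theorem 4(ii) and (iii)

Let $d=1$, and suppose that a prior is second-order matching on $\Theta_0\times J$, where $F'\ne0$ on $J$. In the smooth case, take $\Theta_0=\Theta$ and let $J$ be a component of $\{F'\ne0\}$, which is nonempty by identifiability. In the analytic case, take any such rectangle inside the given open set. We may assume that $F'>0$ on $J$.

Use $x=F(\gamma)$ as the coordinate on $J$, and put
$$
N(x)=M(\gamma)-\log F'(\gamma),\qquad \nu=N'',\qquad \omega(x)=\frac{F''(\gamma)}{F'(\gamma)^2},\qquad \delta=\eta-x .
$$

### F.1 Passage to formal series

In a family cut at a point of $J$, repeated integration by parts expands each $r_\beta$ in powers of $1/\theta$ as $\theta\to-\infty$. The coefficients are smooth in $x$ and independent of the cut point. The series satisfy (9) term by term.

Apply Lemma 6 with $v=-1$, for which $\zeta=0$, on arbitrary subintervals of $J$. It shows that the expansion of a moment polynomial that vanishes on $\Theta_0\times J$ has zero coefficients on a dense subset of $J$. By continuity,
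$$
\text{a moment polynomial that vanishes on }\Theta_0\times J\text{ has zero formal series.}\tag{18}
$$

We now compute the series. Put $t=-1/\{\theta+N'(x)\}$, $\bar r=F'(\gamma)/c$ and $\mu=\nu''+\frac52\nu^2$. Expanding $\bar r\sim\int_0 e^{\theta y+N(x+y)-N(x)}dy$ at the endpoint $y=0$, we get
$$
\log\bar r=\log t+\nu t^2+\nu't^3+\mu t^4+\cdots .
$$
Since $\psi=\theta x+N(x)+\log\bar r$ and $\partial_\theta=t^2\partial_t$,
$$
\begin{aligned}
\delta&=t(1+2\nu t^2+3\nu't^3+4\mu t^4+\cdots),\\
g&=t^2(1+6\nu t^2+12\nu't^3+20\mu t^4+\cdots),\\
\psi_{111}&=2t^3(1+12\nu t^2+30\nu't^3+60\mu t^4+\cdots),\\
\psi_{1111}&=6t^4(1+20\nu t^2+60\nu't^3+140\mu t^4+\cdots).
\end{aligned}
$$
It follows that
$$
\begin{aligned}
T_1&=2t(1+6\nu t^2+18\nu't^3+\cdots),\\
\kappa&=1-2\nu t^2-6\nu't^3+(16\nu^2-12\mu)t^4+\cdots,\\
\rho_3/4&=1+6\nu t^2+24\nu't^3+(60\mu-72\nu^2)t^4+\cdots,\\
\rho_4/6&=1+8\nu t^2+36\nu't^3+(100\mu-132\nu^2)t^4+\cdots .
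\end{aligned}\tag{19}
$$
We also have $u_1=-\delta$ and $-l'(\gamma)/c=\bar r/t-\omega\bar r$.

Substitute $t=\delta-2\nu\delta^3-3\nu'\delta^4+\cdots$. Then put $x=\eta-\delta$ and expand the coefficients formally about $\eta$. Every series becomes a Laurent series in $\delta$ whose coefficients are smooth functions of $\eta\in F(J)$. On such series, $\chi=-F'(\gamma)\partial_\delta$ and $\partial^1=\partial_\eta+\partial_\delta$.

We have $g=\delta^2+O(\delta^4)$, and $S_1=\pm\delta+O(\delta^3)$ for both types of priors. Hence
$$
\Delta=(\chi g)(\chi^2S_1)-(\chi^2g)(\chi S_1)
$$
has an invertible series, with constant term $\pm2F'^3$.

At points of $\Theta_0\times J$ where $\Delta\ne0$, Cramer's rule solves the equations $\chi R=\chi^2R=0$ for $f'/f$ and $f''/f$. Call the resulting expressions $b$ and $B$. They do not involve the prior. At all such points they satisfy
$$
\chi b=0,\qquad\chi B=0,\qquad B=\partial^1b+b^2 .
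$$
After multiplication by $\Delta^3$ and powers of $r_0$ and $g$, these become moment polynomial identities on all of $\Theta_0\times J$. By (18), they hold for the formal series.

Consequently, the series of $b$ and $B$ reduce to functions of $\eta\in F(J)$, with $B=b'+b^2$. By construction, they satisfy $\frac12B\chi g+b\chi S_1+\chi S_0=0$. Therefore
$$
\tfrac12Bg+bS_1+S_0\quad\text{contains no positive power of }\delta.\tag{20}
$$

### F.2 Probability matching

For (4), the expansions (19) give
$$
S_1=\delta+O(\delta^3),\qquad S_0=2+10\nu\delta^2+O(\delta^3).
$$
The coefficient of $\delta$ in (20) gives $b=0$, and hence $B=0$. The coefficient of $\delta^2$ then gives $\nu=0$ on $F(J)$.

### F.3 Moment matching

With coefficients evaluated at $x$, (19) gives
$$
\kappa+\tau+\frac{\bar r}t=\frac{25}{12}+\nu t^2+6\nu't^3+\Big(24\nu''+\frac{51}2\nu^2\Big)t^4+\cdots .
$$
With coefficients evaluated at $\eta$, and modulo $\delta^5$, we obtain for (6)
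$$
g=\delta^2+2\nu\delta^4,\qquad \bar r=\delta-\nu\delta^3-\nu'\delta^4,\qquad S_1=-\delta+4\nu\delta^3+11\nu'\delta^4,
$$
$$
\begin{aligned}
S_0={}&\frac{25}{12}-\omega\delta+(\nu+\omega')\delta^2+\Big(5\nu'+\omega\nu-\frac{\omega''}2\Big)\delta^3\\
&+\Big(\frac{37}2\nu''+\frac{43}2\nu^2+\frac{\omega'''}6-\omega'\nu+\omega\nu'\Big)\delta^4 .
\end{aligned}
$$
The coefficient of $\delta$ in (20) gives $b=-\omega$, so $B=\omega^2-\omega'$. The coefficients of $\delta^2$ and $\delta^3$ then give
$$
\omega'=-2\nu-\omega^2,\qquad 6\nu'=5\omega\nu+\omega^3 .\tag{21}
$$
These imply $B=2\nu+2\omega^2$ and, by differentiation,
$$
\nu''=-\frac{60\nu^2+41\omega^2\nu+13\omega^4}{36},\qquad
\omega'''=-\frac{84\nu^2+187\omega^2\nu+83\omega^4}{18}.
$$
The coefficient of $\delta^4$ in (20) is therefore
$$
(B-\omega')\nu-10\omega\nu'+\frac{37}2\nu''+\frac{43}2\nu^2+\frac{\omega'''}6
=-\frac{1320\nu^2+6077\omega^2\nu+1969\omega^4}{216}.
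$$

Suppose that $\omega\ne0$ on an interval. There the continuous function $k=\nu/\omega^2$ is a root of $1320k^2+6077k+1969$, so it is constant. Substituting $\nu=k\omega^2$ in (21) gives $24k^2+17k+1=0$. This quadratic has discriminant $193$, so it is irreducible over $\mathbb Q$. It is not proportional to the first quadratic, so the two have no common root.

Thus $\omega=0$ on $F(J)$, and (21) gives $\nu=0$. In particular, $F$ is affine on $J$.

### F.4 Identification of the model and the prior

In both cases $N$ is affine, so $e^M\propto F'e^{-\theta_0F}$ on $J$ for some $\theta_0$. In the smooth case, $F'$ would vanish at an endpoint of $J$ inside $I$, whereas $e^M>0$. Hence $J=I$. In the analytic case, the identity extends to $I$ by analytic continuation, as does $F''=0$ for moment matching. In either case $F'>0$ on $I$, so (U) holds.

Suppose that $x_2=\sup F<\infty$. Then the family is defined for all $\theta\in\mathbb R$, and $W$ is analytic in $\theta$. By (8), $W=0$ on $\mathbb R\times J$. On the other hand, at $\theta=\lambda\to\infty$ the variable $x_2-F(X)$ is exponential with rate $\lambda-\theta_0$, restricted to a fixed bounded interval. Hence
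$$
\eta\to x_2,\qquad \lambda^2g\to1,\qquad \lambda^{-2}K\to(F-x_2)^2\notin V .
$$
Lemma 7 with $v=1$ contradicts $W=0$. So $\sup F=\infty$, and the family is transformed exponential. Equations (5) and (7) now show that $f$ is constant on the connected set under consideration. This gives the stated priors.

Conversely, let the family and the prior have the stated form near the true parameter. Compare the posterior of $x=F(\gamma)$ with the one obtained from the same formula for the prior on the full range $\theta<\theta_0$, $x\in\mathbb R$. By the tail estimate in Appendix A, the two are exponentially close in total variation, outside an event of exponentially small probability. In case (iii), their means are also exponentially close. The second posterior matches exactly, by Example 1 in Sections 3 and 4. Hence the prior is matching to every order. ∎

## Appendix G Proof of Theorem 5

Suppose that a prior satisfies both first-order conditions on $\Theta_0\times J$. By Theorems 2 and 3, $\chi$ annihilates the ratio of the two functions $f$ in (4) and (6). By (1),
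$$
\Lambda:=\chi\log\frac{\det g}{c^2}=c\,(d-2-3\kappa+g^{ij}u_iT_j)-2l'(\gamma)=0\quad\text{on }\Theta_0\times J .
$$
After multiplication by powers of $r_0$ and $\det g$, $\Lambda$ is a moment polynomial.

If $d=1$, (U) lets us assume that $F'>0$ on $J$. By (19), the formal series of $\Lambda$ starts with $-4F'(\gamma)/\delta$. This contradicts (18).

If $d\ge2$, choose the cut family, $v$ and $x_0$ as in the proof of Theorem 4(i), with $\Lambda$ in place of $W$. For $\gamma\in(\gamma_0,x_0)$, the last statement of Lemma 7 gives
$$
\Lambda(\lambda v,\gamma)=-2\lambda s'(\gamma)+O(1).
$$
Since $s'(\gamma)>0$, Lemma 6 yields $s(\gamma)-s(\gamma_1)\le D\{s(x_0)-s(\gamma)\}$ for $\gamma<x_0$ close to $x_0$. Letting $\gamma\uparrow x_0$ gives a contradiction. ∎
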